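\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\JJ}{\mathcal J}
\newcommand{\MM}{\mathcal M}
\newcommand{\sg}{\sqrt\gamma}
\newcommand{\Vb}{V_{\mathrm b}}
\newcommand{\Vp}{V_{\mathrm p}}
\newcommand{\Vr}{V_{\mathrm r}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Removing the control bounds for a bilinear controlled wave equation:\\ measure-valued relaxation and the role of the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

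\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the pointwise control bounds can be removed from the infinite-horizon bilinear control problem for the damped wave equation studied by El Mezegueldy and Dardour. We compare the problem without bounds with a relaxed problem, equivalent to a convex one, which has an additional measure-valued source. This source costs $\sg$ times its total variation, where $\gamma$ is the Tikhonov parameter. When square-integrable very weak states are admitted, the two optimal values agree for all data if and only if the space dimension satisfies $n\ge4$. If $n\ge5$ and the uncontrolled state is smooth and nonzero almost everywhere, bounded controls approach the same value. Under these assumptions, a bounded control is $L^2$-locally optimal if and only if it is globally optimal, and if and only if it is stationary and its adjoint state is bounded by $\sg$. An example on every smooth bounded domain shows that minimizers need not exist, in the very weak class for $n\ge4$ and among bounded controls for $n\ge5$. Whether bounded controls approach the relaxed value for $n=4$ is left open.

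\medskip
\noindent\textbf{Keywords:} Bilinear control, wave equation, relaxation, duality gap, nonexistence.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification:} 49J45, 49J20, 49K20, 49N15, 35L05
\end{abstract}

\section{Introduction}

This paper studies the role of the control bounds in the bilinear optimal control of a damped wave equation. In such a model the control modulates the stiffness of a vibrating structure. The resulting force is the product of the control and the displacement, so a control concentrated where the displacement is large can produce a substantial force at moderate cost. Pointwise bounds exclude such concentration. We investigate what happens without them.

Let $\Omega\subset\R^n$ be a bounded domain with smooth boundary, $Q:=(0,\infty)\times\Omega$ and $\Sigma:=(0,\infty)\times\partial\Omega$. The state $y_u$ solves
\begin{equation}\label{eq:state}
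\begin{cases}
\ddot y+\dot y=\Delta y+uy+f&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(0)=y_0,\quad \dot y(0)=y_1&\text{in }\Omega.
\end{cases}
\end{equation}
The control space is $\U:=L^2(0,\infty;L^\infty(\Omega))\cap L^\infty(Q)$, and the cost is
\[
J(u):=\JJ(u,y_u),\qquad \JJ(u,y):=\frac12\int_Q\bigl(|y-y_d|^2+\gamma|u|^2\bigr).
\]
El Mezegueldy and Dardour \cite{ED} minimize $J$ subject to $\alpha\le u\le\beta$, with $\alpha,\beta\in\U$. They prove in every dimension that an optimal control exists \cite[Theorem~4.1]{ED}, and they study first and second-order conditions. The infimum of their optimal values over all choices of bounds is
\begin{equation}\label{P}\tag{P}
\Vb:=\inf_{u\in\U}J(u).
\end{equation}
The cost is finite for all $u,y\in L^2(Q)$, and then \eqref{eq:state} still makes sense in very weak form. Let $\Vp$ be the infimum of $\JJ$ over all pairs that solve it in this sense. Finally, we add a finite signed measure $\mu$ to the right-hand side and define the relaxed problem
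\begin{equation}\label{R}\tag{R}
\Vr:=\inf\bigl\{\JJ(u,y)+\sg\,\|\mu\|_{\MM}\ :\ \ddot y+\dot y=\Delta y+uy+f+\mu\bigr\}.
\end{equation}
The initial and boundary conditions are unchanged; see Definition~\ref{def:adm}. Clearly $\Vr\le\Vp\le\Vb$.

Our standing assumptions are:
\begin{itemize}
\item $y_0\in H^1_0(\Omega)$ and $y_1\in L^2(\Omega)$;
\item $f,y_d\in L^2(Q)$ and $\gamma>0$.
\end{itemize}
They cover the data allowed in \cite{ED}. We write $y^\circ$ for the state with $u=0$. Where stated, we also assume
\begin{equation}\label{H}\tag{H}
y^\circ\in C^\infty(Q)\quad\text{and}\quad y^\circ\ne0\ \text{ a.e. in }Q.
\end{equation}
This holds, for example, if $y_0$ is a first Dirichlet eigenfunction, $y_1=0$ and $f=0$.

We prove the following results.
\begin{itemize}
\item The equality $\Vp=\Vr$ holds for all data if and only if $n\ge4$ (Theorems~\ref{thm:pairs} and~\ref{thm:example}). In every dimension, $\Vr$ is the value of an explicit dual problem (Proposition~\ref{prop:dual}).
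\item If $n\ge5$ and \eqref{H} holds, then $\Vb=\Vr$ (Theorem~\ref{thm:bounded}). In this case both $L^2$-local and global optimality in \eqref{P} are equivalent to stationarity together with the bound $|\bar\phi|\le\sg$ on the adjoint state (Theorem~\ref{thm:opt}).
\item There are data satisfying \eqref{H} and the assumptions of \cite{ED} for which $\Vp$ is not attained if $n\ge4$, and $\Vb$ is not attained if $n\ge5$. For these data, $J(u)-\Vr\ge c(1+\|u\|_{L^\infty})^{-4}$ on $\U$ (Theorem~\ref{thm:example}).
\end{itemize}
Thus the bounds cannot be dropped from the existence theorem of \cite{ED}, although the cost is coercive. We do not know whether \eqref{H} implies $\Vb=\Vr$ when $n=4$.

Our method is to imitate an additive source by concentrating control and state along many thin tubes parallel to the time axis. A four-dimensional profile does this at the optimal price $\sg$, up to a residual that is small in $L^1$. For $n\ge4$ the residual is removed by an infinite iteration. For $n\ge5$ a bounded control can remove it, provided that it has the sign of the state. We arrange this sign by first emitting spherical waves that are small in $L^2$ but large on thin shells. For $n\le3$ the obstruction is the inequality $\|v\|_{L^2}\le C\|\Box v\|_{L^1}$ for functions supported in a fixed ball, where $\Box:=\partial_t^2-\Delta$.

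Bilinear optimal control of the wave equation goes back at least to Liang \cite{Li}, and approximate controllability by potentials is studied by Beauchard, Perrin and Pozzoli \cite{BPP}. Control bounds are known to be unnecessary for existence in several neighbouring problems. Casas and Wachsmuth \cite{CW} show this for additive control of semilinear elliptic and parabolic equations. For scalar bilinear controls on a finite horizon it is noted in \cite[Remark~3.2]{ED2}. Kunisch, Trautmann and Vexler \cite{KTV} use measure-valued controls of the wave equation to promote sparsity. Here the measure and its penalty arise from a purely quadratic cost.

Convex lower bounds for bilinear problems have been obtained by Lagrangian duality \cite{AVB} and by McCormick envelopes \cite{LM,PM}. The idea of certifying global optimality by a bound on the adjoint state appears in the work of Ahmad Ali, Deckelnick and Hinze \cite{ADH} on semilinear elliptic equations. These works give lower bounds and sufficient conditions. Our contribution concerns the converse: when the bound is exact, and when the condition is necessary. We know of no earlier result of this kind for a wave equation.

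Several tools are borrowed. Minimization over control--state pairs follows Lions \cite{Lions}. The appearance of a new term from many small inclusions is in the spirit of Cioranescu and Murat \cite{CM}. Our four-dimensional profile is modelled on the singular solutions of $-\Delta w=w^2$ described by Aviles \cite{Av}, and the iteration is a simple form of convex integration; compare \cite{Ch}. Defining a potential as a residual divided by the solution is customary in counterexamples to unique continuation \cite{KT}. The low-dimensional inequality is a hyperbolic relative of estimates of Goldberg \cite{Go}.

Section~\ref{sec:setting} sets up the relaxed problem and its dual. Section~\ref{sec:pairs} proves exactness for $n\ge4$, and Section~\ref{sec:bounded} treats bounded controls. Section~\ref{sec:opt} derives the optimality conditions. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusion} concludes.

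\section{The state equation and the relaxed problem}\label{sec:setting}

This section collects the linear estimates, defines very weak solutions and computes the dual of \eqref{R}. The dimension is arbitrary.

Put $L:=\partial_t^2+\partial_t-\Delta$ and $L^*:=\partial_t^2-\partial_t-\Delta$. The norm of $L^p(Q)$ is $\|\cdot\|_p$. The space $\MM(Q)$ of finite signed measures carries the total variation norm. We equip $\HH:=L^2(Q)\times L^2(Q)$ with
\[
\|(u,y)\|_\HH^2:=\tfrac\gamma2\|u\|_2^2+\tfrac12\|y\|_2^2,
\]
so that $\JJ(u,y)=\|(u,y-y_d)\|_\HH^2$. The domains $D(\Delta^j)$ refer to the Dirichlet Laplacian.

\subsection{Admissible pairs and triples}

Let $u\in\U$, $s\ge0$ and $b\in L^2(\Omega)$. We denote by $K_u(s)b$ the Dirichlet solution of $Lz=uz$ for $t>s$ with $z(s)=0$ and $\dot z(s)=b$, extended by zero to $t<s$. The solution of $Lz=uz+e$ with zero initial data is
\[
G_ue=\int_0^\infty K_u(s)e(s)\,ds.
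\]
We abbreviate $G:=G_0$.

\begin{lemma}\label{lem:linear}
Let $u\in\U$.
\begin{enumerate}
\item[(a)] We have $y_u\in L^2(Q)$, and $G_u$ is bounded on $L^2(Q)$.
\item[(b)] We have $\|K_u(s)b\|_2\le C_u\|b\|_{H^{-1}(\Omega)}$, and $s\mapsto K_u(s)b$ is continuous into $L^2(Q)$.
\item[(c)] If $u,e\in C_c^\infty(Q)$ and $b\in C_c^\infty(\Omega)$, then $G_ue$ is smooth and $(K_u(s)b)(t,x)$ is continuous in $(s,t,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The uncontrolled semigroup on $H^1_0\times L^2$ decays exponentially. Since $\int_s^t\|u\|_{L^\infty(\Omega)}\le C_u\sqrt{t-s}$, Gr\"onwall's inequality gives exponential decay of the controlled propagator. This proves (a).

An eigenfunction expansion gives $\|K_0(s)b\|_2^2=\frac12\|(-\Delta)^{-1/2}b\|^2_{L^2(\Omega)}$, and $K_0(s)b$ is a time translate of $K_0(0)b$. Hence (b) follows from $K_u(s)b=K_0(s)b+G_u(uK_0(s)b)$.

In (c), multiplication by $u(t)$ is bounded on each $D(\Delta^j)$. The Duhamel series therefore converges in $C([0,T];D(\Delta^j))$ for all $T$ and $j$, uniformly in $s$. The time derivatives of $G_ue$ are then obtained from the equation.
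\end{proof}

Let $\mathcal T:=C_c^\infty\bigl([0,\infty);\bigcap_jD(\Delta^j)\bigr)$. For $z\in L^2(Q)$ and $m\in\MM(Q)$, we write $z=Gm$ if
\[
\int_Qz\,L^*\psi=\int_Q\psi\,dm\qquad\text{for all }\psi\in\mathcal T.
\]
Since $L^*\mathcal T\supset C_c^\infty(Q)$, there is at most one such $z$. The notation agrees with the previous one if $m$ also lies in $L^2(Q)$. If $w\in L^2(Q)$ has compact support in $Q$ and $Lw\in L^1(Q)$, then $w=G(Lw)$.

\begin{definition}\label{def:adm}
A triple $(u,y,\mu)\in\HH\times\MM(Q)$ is \emph{admissible} if $y-y^\circ=G(uy+\mu)$. We set
\[
\mathcal P:=\{(u,y):(u,y,0)\text{ is admissible}\},\qquad \mathcal S:=\{(u,y_u):u\in\U\}.
\]
The infimum in \eqref{R} runs over admissible triples, and $\Vp:=\inf_{\mathcal P}\JJ$.
\end{definition}

We have $\mathcal S\subset\mathcal P$. The set $\mathcal P$ is closed in $\HH$, because the product is continuous from $\HH$ to $L^1(Q)$. The next lemma reduces most questions to smooth sources.

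\begin{lemma}\label{lem:smooth}
Let $(u,y,\mu)$ be admissible and let $u_k\to u$ in $L^2(Q)$. There are $m_k\in C_c^\infty(Q)$ such that
\[
y_k:=y^\circ+Gm_k\to y\ \text{ in }L^2(Q),\qquad \limsup_k\|m_k-u_ky_k\|_1\le\|\mu\|_\MM.
\]
\end{lemma}

\begin{proof}
Let $R_\varepsilon$ be the composition of $e^{\varepsilon\Delta}$ with convolution in time by a smooth probability density supported in $(0,\varepsilon)$. It maps $\MM(Q)$ into $L^1\cap L^2$, with $\|R_\varepsilon\mu\|_1\le\|\mu\|_\MM$. It converges strongly to the identity on $L^1(Q)$ and on $L^2(Q)$. Its adjoint preserves $\mathcal T$ and commutes with $L^*$. Hence $m:=uy+\mu$ satisfies
\[
GR_\varepsilon m=R_\varepsilon(y-y^\circ)\to y-y^\circ\ \text{ in }L^2(Q),\qquad \|R_\varepsilon m-uy\|_1\le\|\mu\|_\MM+o(1).
\]
Approximate $R_{1/k}m$ in $L^1\cap L^2$ by $m_k\in C_c^\infty(Q)$, and note that $u_ky_k\to uy$ in $L^1(Q)$.
\end{proof}

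\subsection{The dual problem}

Let $\mathcal G$ be the set of $g\in L^2(Q)$ for which $\phi:=G^*g$ satisfies $|\phi|\le\sg$ a.e. For such $g$ put $\omega:=1-\phi^2/\gamma$ and
\[
D(g):=\frac12\|y_d\|_2^2+\int_Qg\,y^\circ-\frac12\int_Q\frac{(g+y_d)^2}{\omega}.
\]
We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

\begin{proposition}\label{prop:dual}
We have $\Vr=\max_{\mathcal G}D$. Moreover, if $g\in\mathcal G$ and $g+y_d=\omega\bar y$ with $\bar y\in L^2(Q)$, then every $(u,y)\in\mathcal P$ satisfies
\begin{equation}\label{eq:gap}
\JJ(u,y)=D(g)+\frac12\int_Q\omega\,(y-\bar y)^2+\frac\gamma2\Bigl\|u+\frac{\phi y}\gamma\Bigr\|_2^2.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: Lower bound.} Let $g\in\mathcal G$, $u\in L^2(Q)$, $m\in C_c^\infty(Q)$ and $y=y^\circ+Gm$. Then $\int g(y-y^\circ)=\int\phi m$, and expanding the squares gives
\begin{equation}\label{eq:squares}
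\JJ(u,y)-\int_Q\phi\,(m-uy)=\frac12\|y_d\|_2^2+\int_Q\Bigl(gy^\circ+\frac\omega2y^2-(g+y_d)y\Bigr)+\frac\gamma2\Bigl\|u+\frac{\phi y}\gamma\Bigr\|_2^2.
\end{equation}
The left side is at most $\JJ(u,y)+\sg\|m-uy\|_1$, and the right side is at least $D(g)$. Lemma~\ref{lem:smooth} yields $D(g)\le\Vr$. Applied with $\mu=0$, it also yields \eqref{eq:gap}.

\textbf{Step 2: Convexity.} For real $y$ and $m$, the minimax theorem gives
\[
\Psi(y,m):=\min_{u\in\R}\Bigl\{\frac{y^2}2+\frac{\gamma u^2}2+\sg\,|m-uy|\Bigr\}=\max_{|p|\le\sg}\Bigl\{\Bigl(1-\frac{p^2}\gamma\Bigr)\frac{y^2}2-pm\Bigr\}.
\]
Thus $\Psi$ is convex. For $\xi\in L^2(Q)$ define
\[
V(\xi):=\inf\Bigl\{\int_Q\bigl(\Psi(y,m)-yy_d+\tfrac12y_d^2\bigr):\ m\in L^1\cap L^2,\ y=y^\circ+\xi+Gm\Bigr\}.
\]
The minimizing $u$ in $\Psi$ satisfies $|u|\le|y|/\sg$, so $V(0)=\Vr$ by Lemma~\ref{lem:smooth}. The function $V$ is convex, and $0\le V(\xi)\le\frac12\|y^\circ+\xi-y_d\|_2^2$. It therefore has a subgradient $g$ at $0$.

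\textbf{Step 3: Equality.} With $\phi=G^*g$, the subgradient inequality gives
\[
\Vr\le\frac12\|y_d\|_2^2+\int_Q\bigl(gy^\circ+\Psi(y,m)+\phi m-(g+y_d)y\bigr)
\]
for all $y\in L^2$ and $m\in L^1\cap L^2$. Since $\Psi(0,m)=\sg|m|$, the choice $y=0$ forces $|\phi|\le\sg$. Next let $|y|\le k\mathbf 1_{\{t<k\}}$ and $m=-\phi y^2/\gamma$. Taking $u=-\phi y/\gamma$ in the definition of $\Psi$ shows that $\Psi(y,m)+\phi m\le\omega y^2/2$. Minimize pointwise in $y$ and let $k\to\infty$. Monotone convergence gives $\Vr\le D(g)$.
\end{proof}

\section{Exactness of the relaxation for $n\ge4$}\label{sec:pairs}

This section shows that an additive source can be traded for control and state at the price $\sg$ per unit mass.

We split $x=(x',x'')\in\R^N\times\R^{n-N}$, with $N=4$ here and $N=5$ in Section~\ref{sec:bounded}. An open coordinate cube $E\Subset Q$ is written $E'\times E''$, where $x'\in E'$ and $(t,x'')\in E''$. By Vitali's covering theorem, $E'$ contains a finite family $\mathcal B_k$ of disjoint balls of radii at most $1/k$ that covers it up to measure $1/k$.

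Let $\mathbb B$ be the unit ball of $\R^N$ and $\rho$ the radial variable. Define
\[
\Gamma_N:=\frac{\rho^{2-N}}{N(N-2)}+\frac{\rho^2}{2N}-\frac1{2(N-2)}\quad\text{in }\mathbb B,\qquad \Gamma_N:=0\quad\text{outside }\mathbb B.
\]
This function is nonnegative, integrable and $C^1$ across $\partial\mathbb B$. It satisfies $\Delta\Gamma_N=1$ for $0<\rho<1$.

\begin{lemma}\label{lem:profile}
Let $0<\varepsilon\le1$ and $\ell:=1+\varepsilon\log(1/\rho)$. Put $P_\varepsilon:=\Gamma_4/\ell$ in $\mathbb B$, extended by zero. Then $0\le P_\varepsilon\le\Gamma_4$, $P_\varepsilon\in L^2(\R^4)$, the distribution $\Delta P_\varepsilon$ lies in $L^1(\R^4)$, and
\[
\|\mathbf 1_{\mathbb B}-\Delta P_\varepsilon-16\varepsilon P_\varepsilon^2\|_{L^1(\R^4)}\le C\varepsilon.
\]
\end{lemma}

\begin{proof}
For $0<\rho<1$,
\[
\Delta P_\varepsilon=\frac1\ell+\frac{2\varepsilon\Gamma_4'}{\rho\ell^2}+\Gamma_4\Bigl(\frac{2\varepsilon}{\rho^2\ell^2}+\frac{2\varepsilon^2}{\rho^2\ell^3}\Bigr).
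\]
We have $\Gamma_4=\frac18\rho^{-2}+O(1)$, $\Gamma_4'=-\frac14\rho^{-3}+O(\rho)$ and $0\le1-1/\ell\le\varepsilon\rho^{-2}$. Hence
\[
1-\Delta P_\varepsilon=\frac{\varepsilon}{4\rho^4\ell^2}-\frac{\varepsilon^2}{4\rho^4\ell^3}+O(\varepsilon\rho^{-2}),\qquad
16\varepsilon P_\varepsilon^2=\frac{\varepsilon}{4\rho^4\ell^2}+O(\varepsilon\rho^{-2}).
\]
Now use $\int_0^1\rho^{-1}\ell^{-2}d\rho=1/\varepsilon$ and $\int_0^1\rho^{-1}\ell^{-3}d\rho=1/(2\varepsilon)$. There is no singular part at the origin, because $\rho^3(P_\varepsilon+|P_\varepsilon'|)\to0$ as $\rho\to0$. There is none on $\partial\mathbb B$, where $P_\varepsilon=P_\varepsilon'=0$.
\end{proof}

Packing rescaled copies of this profile gives the basic perturbation.

\begin{lemma}\label{lem:step}
Let $n\ge4$ and $e\in L^1(Q)$. There are $(h_k,w_k)\in\HH$, compactly supported in $Q$, such that
\[
\|h_k\|_1+\|w_k\|_1+\|Lw_k+e-h_kw_k\|_1\to0,\qquad \limsup_k\|(h_k,w_k)\|_\HH^2\le\sg\,\|e\|_1.
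\]
\end{lemma}

\begin{proof}
Step functions on disjoint cubes are dense in $L^1(Q)$. By a diagonal argument, it suffices to treat $e=c\mathbf 1_E$, $c\ne0$, with functions that vanish outside $E$.

Let $k$ be large. On each ball $B(p,d)\in\mathcal B_k$ put
\[
W_k(x'):=c\,d^2P_\varepsilon\Bigl(\frac{x'-p}d\Bigr),\qquad \varepsilon:=\frac{|c|d^4}{16\sg},
\]
and let $W_k=0$ elsewhere. Lemma~\ref{lem:profile} gives
\[
W_k\to0\quad\text{and}\quad c-\Delta W_k-\frac{|W_k|W_k}{\sg}\to0\qquad\text{in }L^1(E').
\]
Integrating the second relation gives $\int_{E'}W_k^2\to\sg\,|c|\,|E'|$.

Take $\chi\in C_c^\infty(E'')$ with $0\le\chi\le1$, and set $w_k:=\chi W_k$ and $h_k:=\mathbf 1_{E''}|W_k|/\sg$. Then $\|(h_k,w_k)\|^2_\HH\le|E''|\int_{E'}W_k^2$. Since $\chi$ and $W_k$ depend on different variables, on $E$ we have
\[
Lw_k+e-h_kw_k=\chi\Bigl(c-\Delta W_k-\frac{|W_k|W_k}{\sg}\Bigr)+W_kL\chi+c(1-\chi).
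\]
Let $\chi=\chi_k$ tend to $1$ in $L^1(E'')$ so slowly that $\|W_kL\chi_k\|_1\to0$.
\end{proof}

\begin{theorem}\label{thm:pairs}
Let $n\ge4$. For every admissible triple $(u,y,\mu)$ there are $(u_k,y_k)\in\mathcal P$ such that
\begin{equation}\label{eq:recovery}
(u_k,y_k)\rightharpoonup(u,y)\ \text{ in }\HH,\qquad \limsup_k\|(u_k-u,y_k-y)\|_\HH^2\le\sg\,\|\mu\|_\MM.
\end{equation}
In particular, $\limsup_k\JJ(u_k,y_k)\le\JJ(u,y)+\sg\|\mu\|_\MM$, and $\Vp=\Vr$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:smooth} and the metrizability of the weak topology on bounded sets, we may assume $\mu=e\in L^1(Q)$.

\textbf{Step 1: Reducing the source.} With $(h_k,w_k)$ from Lemma~\ref{lem:step}, the triple $(u+h_k,y+w_k,e_k)$ is admissible, where
\[
e_k:=(Lw_k+e-h_kw_k)-h_ky-uw_k.
\]
The functions $|h_k|$ and $|w_k|$ are bounded in $L^2$ and tend to zero in $L^1$. They therefore tend to zero weakly in $L^2$. It follows that $(h_k,w_k)\rightharpoonup0$ and $\|e_k\|_1\to0$.

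\textbf{Step 2: Removing the source.} We claim that every admissible triple with $e\in L^1(Q)$ satisfies
\begin{equation}\label{eq:dist}
\dist_\HH\bigl((u,y),\mathcal P\bigr)\le(\sg\,\|e\|_1)^{1/2}.
\end{equation}
Let $\delta_j>0$ be summable and $e^{(0)}:=e$. Apply Step~1 repeatedly. At stage $j$, choose $k$ so large that the new source satisfies $\sg\|e^{(j)}\|_1\le\delta_j^2$ and the increment has norm at most $(\sg\|e^{(j-1)}\|_1)^{1/2}+\delta_j$. The resulting pairs converge in $\HH$ and the sources tend to zero in $L^1$, so the limit lies in $\mathcal P$. Its distance from $(u,y)$ is at most $(\sg\|e\|_1)^{1/2}+2\sum_j\delta_j$. This proves \eqref{eq:dist}.

By \eqref{eq:dist}, the pairs $(u+h_k,y+w_k)$ of Step~1 are within $o(1)$ of $\mathcal P$. This gives \eqref{eq:recovery}. Finally, weak convergence implies
\[
\JJ(u_k,y_k)=\JJ(u,y)+\|(u_k-u,y_k-y)\|^2_\HH+o(1).\qedhere
\]
\end{proof}

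\section{Approximation by bounded controls}\label{sec:bounded}

The states constructed above need not have finite energy. This section shows that, for $n\ge5$ and under \eqref{H}, every pair in $\mathcal P$ is a limit of ordinary solutions of \eqref{eq:state}. We must solve the equation exactly, since a large potential can amplify a small residual. From now on $x'\in\R^5$.

A compactly supported function $b$ is called \emph{aligned} with a continuous function $v$ if $bv\ge0$ and $v$ has no zero on $\supp b$. This property survives perturbations of $v$ that are uniformly small on $\supp b$.

\subsection{Aligned sources}

We first show that an aligned source can be produced by a bounded control at a cost proportional to its mass.

\begin{lemma}\label{lem:aligned}
Let $n\ge5$ and $u,e\in C_c^\infty(Q)$. Suppose that $y:=y_u+G_ue$ is continuous in $Q$ and that $e$ is aligned with $y$. Then
\[
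\dist_\HH\bigl((u,y),\mathcal S\bigr)^2\le C_\gamma\|e\|_1,
\]
where $C_\gamma$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The profile.} For $0<r\le1/2$, define $\Gamma^r$ by replacing $\rho^{-3}$ in $\Gamma_5$ with $\frac52r^{-3}-\frac32r^{-5}\rho^2$ on $\{\rho<r\}$. Then $\Gamma^r\in C^{1,1}(\R^5)$, $0\le\Gamma^r\le\Gamma_5$, and
\begin{equation}\label{eq:core}
\mathbf 1_{\mathbb B}-\Delta\Gamma^r=r^{-5}\mathbf 1_{r\mathbb B},\qquad \Gamma^r\ge\frac{r^{-3}}{30}\ \text{ on }r\mathbb B,\qquad \int_{\R^5}(\Gamma^r)^2\le\frac Cr.
\end{equation}

\textbf{Step 2: The state.} Choose an open set $O\Subset Q$ containing $\supp e$ and a number $\delta>0$ such that $|y|\ge\delta$ on $O$. Fix $\eta>0$. Averaging $e$ over a fine grid gives finitely many disjoint cubes $E_i\subset O$ and numbers $c_i$ with
\[
c_iy>0\ \text{ on }E_i,\qquad \sum_i|c_i||E_i|\le\|e\|_1,\qquad \Bigl\|e-\sum_ic_i\chi_i\mathbf 1_{E_i'}\Bigr\|_2\le\eta.
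\]
Here $\chi_i$ is the fourth power of a suitable function in $C_c^\infty(E_i'';[0,1])$. In particular $|(L-u)\chi_i|\le C_i\sqrt{\chi_i}$.

Let $k$ be large. On each ball $B=B(p,d)$ of the family $\mathcal B_k$ in $E_i'$, put
\[
r:=|c_i|d^4,\qquad W_i:=c_id^2\,\Gamma^r\Bigl(\frac{x'-p}d\Bigr),\qquad F_i:=c_ir^{-5}\mathbf 1_{B(p,rd)}.
\]
Both functions are zero outside the union $A_i$ of these balls. By \eqref{eq:core}, $c_i\mathbf 1_{A_i}-\Delta W_i=F_i$ and
\begin{equation}\label{eq:costs}
\int_BW_i^2\le\frac{Cc_i^2d^4}{r}|B|=C|c_i||B|,\qquad \int_{B(p,rd)}\frac{F_i^2}{W_i^2}\le\frac{900\,r}{d^4}|B|=900|c_i||B|.
\end{equation}
Also $W_i\to0$ in $L^1(E_i')$ as $k\to\infty$. Set $w:=\sum_i\chi_iW_i$. Since $wy\ge0$, we have $|y+w|\ge\delta+|w|$ on $O$.

\textbf{Step 3: The control.} Define
\[
h:=\frac{Lw-uw+e}{y+w}\quad\text{on }O,\qquad h:=0\quad\text{elsewhere}.
\]
This function is bounded and compactly supported, and $L(y+w)=(u+h)(y+w)+f$. Since $w\in W^{2,\infty}(Q)$ has compact support, $y+w=y_{u+h}$. The numerator of $h$ equals
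\[
\sum_i\chi_iF_i+\sum_iW_i(L-u)\chi_i+\Bigl(e-\sum_ic_i\chi_i\mathbf 1_{A_i}\Bigr).
\]
We divide each of the three terms by $y+w$. The first quotient is bounded by $|F_i/W_i|$ on $E_i$, so its squared $L^2$ norm is at most $900\|e\|_1$. The second is bounded on $E_i$ by
\[
\frac{C_i\sqrt{\chi_i}\,|W_i|}{\delta+\chi_i|W_i|}\le\frac{C_i}{2\sqrt\delta}|W_i|^{1/2},
\]
which tends to zero in $L^2(E_i)$. The third has $L^2$ norm at most $\eta/\delta+o(1)$. Finally, $\|w\|_2^2\le C\|e\|_1$ by \eqref{eq:costs}. Let $k\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Correction of the sign}

The next lemma replaces an arbitrary impulse by two aligned ones. The first is negligible in norm, but it reverses the sign of the state on thin shells. The part of the original impulse that has the wrong sign is then moved onto these shells.

\begin{lemma}\label{lem:sign}
Let $n\ge5$, $u\in C_c^\infty(Q)$, $v\in C(Q)$ and $t_0>0$, with $v(t_0)\ne0$ a.e. in $\Omega$. Let $a\in C_c^\infty(\Omega)$ and $0<\eta<t_0$. Then there are $s\in(t_0-\eta,t_0)$ and $b,b'\in C_c^\infty(\Omega)$ such that $b$ is aligned with $v(s)$, $b'$ is aligned with $(v+K_u(s)b)(t_0)$, and
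\[
\|b\|_{H^{-1}}+\|b'-a\|_{H^{-1}}\le\eta,\qquad \|b\|_{L^1}+\|b'\|_{L^1}\le\|a\|_{L^1}+\eta.
\]
\end{lemma}

\begin{proof}
We multiply $a$ by a cutoff with values in $[0,1]$, supported in $\{a\,v(t_0)\ne0\}$. The resulting error in $L^2$ can be made arbitrarily small. We may thus assume that $a=a_++a_-$, where $a_\pm\in C_c^\infty(\Omega)$ have disjoint supports and $\pm a_\pm$ is aligned with $v(t_0)$. Choose $\theta\in C_c^\infty(\Omega\setminus\supp a_+)$ that is aligned with $v(t_0)$ and equals $\operatorname{sign}v(t_0)$ near $\supp a_-$. Below, $\sigma>0$ is small and constants do not depend on it.

\textbf{Step 1: A spherical wave.} Let $\Phi\in C^\infty(\R)$ be convex, positive on $(-\infty,1)$ and zero on $[1,\infty)$. Put $F(\rho):=\sigma^{-1}\Phi(\rho^2/\sigma^2)$. For $\xi'\in\R^5$ and $\rho=|\xi'|$, define
\[
Z(t,\xi'):=-\frac1\rho\,\partial_\rho\Bigl(\frac{F(\rho-t)-F(\rho+t)}\rho\Bigr).
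\]
The expression in parentheses is a smooth radial wave in $\R^3$, so $Z$ is a smooth radial wave in $\R^5$. Its data are
\[
Z(0)=0,\qquad \dot Z(0)=A:=8\sigma^{-5}\Phi''(\rho^2/\sigma^2)\ge0.
\]
We have $Z(1)=-\rho^{-2}F'(\rho-1)+\rho^{-3}F(\rho-1)$. Since $\Phi'<0$ on $(-\infty,1)$, there is $c>0$ such that
\begin{equation}\label{eq:shell}
Z(1)\le-c\,\sigma^{-2}\quad\text{on }S_\sigma:=\{1-\sigma/2\le\rho\le1-\sigma/4\}.
\end{equation}
For $0\le t\le1$ the wave is supported in $\{\rho<2\}$. We regard $Z$, $A$ and $S_\sigma$ as defined on the torus $\mathbb T:=\R^5/4\mathbb Z^5$. Scaling and the embedding $L^{10/7}(\mathbb T)\subset H^{-1}(\mathbb T)$ give
\[
\|A\|_{L^1(\mathbb T)}\le C,\qquad \|A\|_{H^{-1}(\mathbb T)}\le C\sigma^{-3/2},\qquad \sup_{0\le t\le1}\|Z(t)\|_{H^2(\mathbb T)}\le C\|A\|_{H^1(\mathbb T)}\le C\sigma^{-7/2}.
\]
Choose $M\in C^\infty(\mathbb T)$ with mean one, supported in $S_\sigma$, with $0\le M\le C/\sigma$. The trace theorem on spheres gives $\|M\|_{H^{-1}(\mathbb T)}\le C$.

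\textbf{Step 2: The impulses.} Set
\[
\tau:=\sigma^{3/2},\qquad s:=t_0-\tau,\qquad b:=\sigma^{1/4}\theta\,A(x'/\tau),\qquad b':=a_++a_-M(x'/\tau).
\]
A smooth function $Y$ of mean zero on $\mathbb T$ is the divergence of a periodic field with $L^2$ norm at most $C\|Y\|_{H^{-1}(\mathbb T)}$. Integration by parts therefore gives
\[
\|\vartheta\,Y(x'/\tau)\|_{H^{-1}(\Omega)}\le C_\vartheta\,\tau\|Y\|_{H^{-1}(\mathbb T)}\qquad\text{for }\vartheta\in C_c^\infty(\Omega).
\]
Apply this to $A$ and $M$ after subtracting their means. We obtain
\[
\|b\|_{H^{-1}}+\|b\|_{L^1}\le C\sigma^{1/4},\qquad \|b'-a\|_{H^{-1}}\le C\tau.
\]
Moreover $\|b'\|_{L^1}\to\|a\|_{L^1}$, because $|a_-|$ is uniformly continuous and $M\ge0$ has mean one. The required estimates thus hold for small $\sigma$. By continuity of $v$, the function $b$ is aligned with $v(s)$.

\textbf{Step 3: The sign at time $t_0$.} By finite speed of propagation, $(K_u(s)b)(t_0)$ vanishes on $\supp a_+$. Now fix $x_0\in\supp a_-$. On the cone $0\le t\le1$, $|\xi-x_0/\tau|\le2-t$, define $R$ by
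\[
(K_u(s)b)(s+\tau t,\tau\xi)=\theta(x_0)\,\sigma^{1/4}\tau e^{-\tau t/2}\bigl(Z(t,\xi')+R(t,\xi)\bigr).
\]
The function $\theta(\tau\xi)$ is constant on the base of the cone. Hence $R$ has zero Cauchy data there, and
\[
\Box R=\tau^2q\,(Z+R),\qquad q:=\tfrac14+u(s+\tau t,\tau\xi).
\]
Each derivative of $q$ is bounded uniformly in $\sigma$ and $x_0$. Apply the energy inequality in the cone to $\partial_{\xi'}^i\partial_{\xi''}^jR$ for $|i|\le2$ and $|j|\le n$, sum, and use Gr\"onwall's inequality. Since $Z$ does not depend on $\xi''$, we get
\[
\sum_{|i|\le3,\ |j|\le n}\|\partial_{\xi'}^i\partial_{\xi''}^jR(1)\|_{L^2(B(x_0/\tau,1))}\le C\tau^2\sigma^{-7/2}=C\sigma^{-1/2}.
\]
Sobolev embedding in $\xi'\in\R^5$ and then in $\xi''$ gives $|R(1,x_0/\tau)|\le C\sigma^{-1/2}$. If $x_0'/\tau\in S_\sigma$, it follows from \eqref{eq:shell} that
\[
\theta(x_0)\,(K_u(s)b)(t_0,x_0)\le-\tfrac c2\,\sigma^{-1/4}.
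\]
As $v(t_0)$ is bounded on $\supp a_-$, the function $(v+K_u(s)b)(t_0)$ has the strict sign of $-\theta$ at all these points when $\sigma$ is small. This is the sign of $a_-$, so $b'$ is aligned.
\end{proof}

Applying this correction at successive times aligns an entire source.

\begin{lemma}\label{lem:align}
Let $n\ge5$ and $u,e\in C_c^\infty(Q)$. Suppose that $y_u$ is continuous and nonzero a.e. in $Q$. For every $\eta>0$ there is $\tilde e\in C_c^\infty(Q)$, aligned with $y_u+G_u\tilde e$, such that
\[
\|\tilde e\|_1\le\|e\|_1+\eta,\qquad \|G_u(\tilde e-e)\|_2\le\eta.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:linear}(b), we can approximate $G_ue$ in $L^2(Q)$ by a Riemann sum $\sum_jK_u(t_j)a_j$, with $a_j\in C_c^\infty(\Omega)$ and $\sum_j\|a_j\|_{L^1}$ close to $\|e\|_1$. By Fubini's theorem we can choose the times $0<t_1<t_2<\cdots$ so that $y_u(t_j)\ne0$ a.e.

Call a finite family of impulses $(s_i,b_i)$ aligned if each $b_i$ is aligned with $v(s_i)$, where
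\[
v:=y_u+\sum_iK_u(s_i)b_i.
\]
Suppose that the first $j-1$ terms of the Riemann sum have been replaced by an aligned family with all $s_i\le t_{j-1}$. For $j=1$ the family is empty. Multiplying all $b_i$ by a number $\lambda$ close to $1$ preserves alignment. For different $\lambda$, the zero sets of the resulting functions $v(t_j)$ are disjoint inside $\{y_u(t_j)\ne0\}$. Hence $v(t_j)\ne0$ a.e. for all but countably many $\lambda$. After such a rescaling, Lemma~\ref{lem:sign} replaces $(t_j,a_j)$ by two impulses at times later than all $s_i$. An impulse does not change $v$ at or before its own time, so the enlarged family is aligned.

There are finitely many steps, and by Lemma~\ref{lem:linear}(b) the error of each can be made arbitrarily small. We obtain an aligned family with distinct times such that
\[
\sum_i\|b_i\|_{L^1}<\|e\|_1+\eta,\qquad \|v-y_u-G_ue\|_2<\eta.
\]
Set $\tilde e:=\sum_i\zeta_\varepsilon(t-s_i)b_i(x)$, where $\zeta_\varepsilon$ is a smooth probability density supported in $(0,\varepsilon)$. By Lemma~\ref{lem:linear}(b) and (c), $y_u+G_u\tilde e\to v$ in $L^2(Q)$ and locally uniformly as $\varepsilon\to0$. Thus $\tilde e$ has the required properties for small $\varepsilon$.
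\end{proof}

\subsection{The density theorem}

\begin{theorem}\label{thm:bounded}
Let $n\ge5$ and assume \eqref{H}. Then $\mathcal P$ is the closure of $\mathcal S$ in $\HH$. Consequently, the sequence in Theorem~\ref{thm:pairs} can be chosen in $\mathcal S$, and $\Vb=\Vp=\Vr$.
\end{theorem}

\begin{proof}
For $u\in C_c^\infty(Q)$, the state $y_u=y^\circ+G_u(uy^\circ)$ is smooth in $Q$. By the Duhamel series, $\lambda\mapsto y_{\lambda u}(t,x)$ is entire, with value $y^\circ(t,x)$ at $\lambda=0$. Hypothesis \eqref{H} and Fubini's theorem show that $y_{\lambda u}\ne0$ a.e. for almost every real $\lambda$.

Given $(u,y)\in\mathcal P$, we can therefore choose $u_k\in C_c^\infty(Q)$ with $u_k\to u$ in $L^2(Q)$ and $y_{u_k}\ne0$ a.e. Take $m_k$ and $y_k$ from Lemma~\ref{lem:smooth}, and set $e_k:=m_k-u_ky_k$. Then
\[
e_k\in C_c^\infty(Q),\qquad \|e_k\|_1\to0,\qquad y_k=y_{u_k}+G_{u_k}e_k\to y\ \text{ in }L^2(Q).
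\]
Apply Lemma~\ref{lem:align} with $\eta=1/k$, and then Lemma~\ref{lem:aligned}. This gives $\dist_\HH((u_k,y_k),\mathcal S)\to0$. The reverse inclusion holds because $\mathcal P$ is closed.
\end{proof}

\begin{remark}
Some nondegeneracy is necessary. If $y^\circ=0$, then $y_u=0$ for all $u\in\U$, and $\Vb=\frac12\|y_d\|_2^2$. A suitable triple $(0,Ge,e)$ does better as soon as $\|G^*y_d\|_\infty>\sg$.

On the other hand, for $n\ge5$ and fixed $y_d$, the equality $\Vb=\Vr$ holds on a dense $G_\delta$ set of data $(y_0,y_1,f)\in H_0^1\times L^2\times L^2(Q)$. Indeed, $\Vb$ is an infimum of continuous functions of the data, and $\Vr$ is a supremum of such functions by Proposition~\ref{prop:dual}. So $\Vb-\Vr\ge0$ is upper semicontinuous. It vanishes under \eqref{H}, which holds on a dense set: take smooth compactly supported data and add a suitable small multiple of the first eigenfunction to $y_0$.
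\end{remark}

\section{Optimality conditions without control bounds}\label{sec:opt}

We now characterize the minimizers of \eqref{P}. For $\bar u\in\U$, let $\bar y:=y_{\bar u}$ and let $\bar\phi:=G_{\bar u}^*(\bar y-y_d)$ be the adjoint state. As in \cite{ED}, it solves $L^*\bar\phi=\bar u\bar\phi+\bar y-y_d$.

\begin{theorem}\label{thm:opt}
Let $n\ge5$, assume \eqref{H}, and let $\bar u\in\U$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is $\varrho>0$ such that $J(\bar u)\le J(u)$ for all $u\in\U$ with $\|(u-\bar u,y_u-\bar y)\|_\HH<\varrho$.
\item[(ii)] $J(\bar u)\le J(u)$ for all $u\in\U$.
\item[(iii)] $\gamma\bar u+\bar\phi\bar y=0$ and $|\bar\phi|\le\sg$ a.e. in $Q$.
\end{enumerate}
In particular, every $L^2(Q)$-local minimizer of \eqref{P} is global.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i).

\textbf{(i) implies (iii).} For $h\in C_c^\infty(Q)$, a Neumann series gives $y_{\bar u+sh}=\bar y+sG_{\bar u}(h\bar y)+O(s^2)$ in $L^2(Q)$. Differentiating $J(\bar u+sh)$ at $s=0$ yields $\gamma\bar u+\bar\phi\bar y=0$.

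For $e\in C_c^\infty(Q)$, the triple $(\bar u,\bar y+sG_{\bar u}e,se)$ is admissible. By Theorem~\ref{thm:bounded} it is approximated as in \eqref{eq:recovery} by elements of $\mathcal S$. These eventually lie within $O(|s|^{1/2})$ of $(\bar u,\bar y)$. For small $|s|$, (i) therefore gives
\[
J(\bar u)\le J(\bar u)+s\int_Q\bar\phi\,e+\sg\,|s|\,\|e\|_1+O(s^2).
\]
Hence $|\int_Q\bar\phi e|\le\sg\|e\|_1$ for all such $e$, that is, $|\bar\phi|\le\sg$.

\textbf{(iii) implies (ii).} Taking adjoints in $G_{\bar u}=G+G_{\bar u}\bar uG$ shows that $\bar\phi=G^*g$ with $g:=\bar y-y_d+\bar u\bar\phi$. By (iii), $g\in\mathcal G$ and $g+y_d=\omega\bar y$. Identity \eqref{eq:gap} gives $J(u)\ge D(g)=J(\bar u)$ for all $u\in\U$.
\end{proof}

\section{Nonexistence and the gap in low dimensions}\label{sec:examples}

This section constructs data for which the relaxed problem has a minimizer with a nonzero singular source. We then show that, for $n\le3$, this source cannot be imitated at the price $\sg$.

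\subsection{Construction of the data}

Fix $\phi\in C_c^\infty((0,2)\times\Omega)$ and $a\in C_c^\infty(\Omega)$. Let $\varphi_1$ be a first Dirichlet eigenfunction, and take
\[
y_0:=\kappa\varphi_1,\qquad y_1:=0,\qquad f:=0,
\]
with $\kappa>0$ small. Then \eqref{H} holds. Since $H^{2n}(\Omega)$ is an algebra and $\phi$ has compact support, the contraction principle in $C([0,2];D(\Delta^n))$ solves
\[
\bar y=y^\circ+\kappa K_0(1)a-\gamma^{-1}G(\phi\bar y^2).
\]
For $t\ge2$ the solution continues as a free damped wave. It is continuous and satisfies $|\bar y|\le C\kappa e^{-ct}$. Set
\begin{equation}\label{eq:data}
\bar u:=-\frac{\phi\bar y}\gamma,\qquad \bar\mu:=\kappa\,\delta_{t=1}\otimes a\,dx,\qquad g:=L^*\phi,\qquad y_d:=\Bigl(1-\frac{\phi^2}\gamma\Bigr)\bar y-g.
\end{equation}
The triple $(\bar u,\bar y,\bar\mu)$ is admissible, and $G^*g=\phi$. The target $y_d$ is continuous, bounded and exponentially decaying, so the data satisfy the assumptions of \cite{ED}.

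\begin{remark}
Take $a=0$ and $\|\phi\|_\infty>\sg$. Then $\bar u$ is stationary, with adjoint state $\phi$. For $h\in\U$ and $z:=G_{\bar u}(h\bar y)$, the Hessian formula \cite[Proposition~3.4]{ED} gives
\[
J''(\bar u)[h,h]=\|z\|_2^2+2\int_Q\phi hz+\gamma\|h\|_2^2\ge(\gamma-C\kappa)\|h\|_2^2.
\]
For $n\ge5$, Theorem~\ref{thm:opt} shows that $\bar u$ is not an $L^2$-local minimizer of \eqref{P}. Thus, without bounds, even coercivity of the Hessian in all directions does not imply $L^2$-local optimality.
\end{remark}

\subsection{An estimate for compactly supported waves}

\begin{lemma}\label{lem:low}
Let $n\le3$ and let $B\subset\R^{1+n}$ be an open ball. Suppose that $v\in L^2$, $\nu\in\MM$ and $r\in H^{-1}(\R^{1+n})$ have compact support in $B$, and that $\Box v=\nu+r$. Then
\[
\|v\|_{L^2}\le C_B\bigl(\|\nu\|_\MM+\|r\|_{H^{-1}}\bigr).
\]
\end{lemma}

\begin{proof}
By mollification we may assume that $v,\nu,r$ are smooth. Let $\mathcal E_\pm$ be the retarded and advanced fundamental solutions of $\Box$. The composition law for Riesz's hyperbolic potentials \cite{Ri} gives
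\[
\mathcal E_+*\mathcal E_+=c_n\,(t^2-|x|^2)^{(3-n)/2}\,\mathbf 1_{\{t>|x|\}}.
\]
This function is locally bounded because $n\le3$.

Put $p_\pm:=\mathcal E_\pm*\nu$ and $q_\pm:=\mathcal E_\pm*r$. Since $v$ has compact support, $v=p_\pm+q_\pm$ for both signs. The product $p_+p_-$ is supported in the intersection $\Lambda$ of the causal future and the causal past of $\overline B$. This is a compact set containing $B$. Therefore
\[
\int_\Lambda(v-q_+)(v-q_-)=\int p_+p_-=\int(\mathcal E_+*\mathcal E_+*\nu)\,\nu\le C\|\nu\|_\MM^2.
\]
By the energy inequality, convolution with $\mathcal E_\mp$ is bounded from $L^2(\Lambda)$ into $H^1_{\mathrm{loc}}(\R^{1+n})$. Duality gives $\|q_\pm\|_{L^2(\Lambda)}\le C\|r\|_{H^{-1}}$. The claim follows from Young's inequality.
\end{proof}

\subsection{The counterexample}

\begin{theorem}\label{thm:example}
For every smooth bounded domain $\Omega\subset\R^n$ and every $\gamma>0$, there are data satisfying \eqref{H} and the assumptions of \cite{ED} with the following properties.
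\begin{enumerate}
\item[(a)] No pair in $\mathcal P$ has cost $\Vr$. Hence $\Vp$ is not attained if $n\ge4$, and $\Vb$ is not attained if $n\ge5$.
\item[(b)] There is $c>0$ such that $J(u)\ge\Vr+c\,(1+\|u\|_\infty)^{-4}$ for all $u\in\U$.
\item[(c)] If $n\le3$, then $\Vr<\Vp\le\Vb$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a nonzero $a\in C_c^\infty(\Omega)$ with $a\ge0$, and $\theta\in C_c^\infty(\Omega;[0,1])$ with $\theta=1$ on $\supp a$. Choose $\zeta\in C_c^\infty(0,2)$ with $\zeta(1)=1$ and $0\le\zeta\le1-(t-1)^2$ on $(0,2)$. We use the data \eqref{eq:data} with $\phi:=-\sg\,\zeta\theta$. Then $g\in\mathcal G$ and
\[
\omega\ge1+\phi/\sg\ge\min\{1,(t-1)^2\}.
\]
The zero set $S:=\{1\}\times\{\theta=1\}$ of $\omega$ is compact, has Lebesgue measure zero and carries $\bar\mu$.

Since $\phi\in\mathcal T$, identity \eqref{eq:squares} also holds for $(\bar u,\bar y)$ with $m=\bar u\bar y+\bar\mu$. As $\phi=-\sg$ on $S$, it reads $\JJ(\bar u,\bar y)+\sg\|\bar\mu\|_\MM=D(g)$. Proposition~\ref{prop:dual} shows that $\Vr=D(g)$.

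For $(u,y)\in\mathcal P$, put $w:=y-\bar y$ and $q:=u+\phi y/\gamma$. Then
\begin{equation}\label{eq:excess}
\JJ(u,y)-\Vr=\frac12\int_Q\omega w^2+\frac\gamma2\|q\|_2^2,\qquad Lw=uy-\bar u\bar y-\bar\mu.
\end{equation}
Fix $\chi\in C_c^\infty((0,2)\times\Omega;[0,1])$, equal to $1$ near $S$ and independent of $\kappa$. Testing the equation for $w$ with $\chi$ gives
\begin{equation}\label{eq:mass}
\|\bar\mu\|_\MM=\int_Q\chi\,(uy-\bar u\bar y)-\int_Qw\,L^*\chi.
\end{equation}

\textbf{Proof of (a).} If $\JJ(u,y)=\Vr$, then $w=q=0$ a.e. by \eqref{eq:excess}. Thus $(u,y)=(\bar u,\bar y)$, which contradicts \eqref{eq:mass}. The other assertions follow from Theorems~\ref{thm:pairs} and~\ref{thm:bounded}.

\textbf{Proof of (b).} Let $\varepsilon:=J(u)-\Vr>0$. We may assume $\varepsilon\le1$, so that $\|w\|_2\le C$. Split $(0,2)$ at $|t-1|=\sqrt\varepsilon$. The Cauchy--Schwarz inequality and \eqref{eq:excess} give
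\[
\int_0^2\!\!\int_\Omega|w|\le C\varepsilon^{1/4}\|w\|_2+C\varepsilon^{-1/4}\Bigl(\int_Q\omega w^2\Bigr)^{1/2}\le C\varepsilon^{1/4}.
\]
We have $uy-\bar u\bar y=uw+(q-\phi w/\gamma)\bar y$ and $\|q\|_2\le C\sqrt\varepsilon$. Hence \eqref{eq:mass} yields $\|\bar\mu\|_\MM\le C(1+\|u\|_\infty)\varepsilon^{1/4}$, which is (b).

\textbf{Proof of (c).} Suppose that $(u_k,y_k)\in\mathcal P$ and $\JJ(u_k,y_k)\to\Vr$. Then $w_k$ is bounded in $L^2(Q)$. By \eqref{eq:excess}, $q_k\to0$ in $L^2(Q)$, and $w_k\to0$ in $L^2$ outside every neighbourhood of $S$. Since $S$ is a compact null set, $w_k\to0$ in $L^1_{\mathrm{loc}}(Q)$ and weakly in $L^2(Q)$. Using $0\le1+\phi/\sg\le\omega$, we find
\[
u_ky_k-\bar u\bar y=q_ky_k-\frac\phi\gamma\,(w_k^2+2\bar yw_k)=\frac{w_k^2}{\sg}+o(1)\qquad\text{in }L^1(Q).
\]
Equations \eqref{eq:mass} and \eqref{eq:excess} now give
\[
\|w_k\|_2^2\to\sg\,\|\bar\mu\|_\MM,\qquad \limsup_k\|Lw_k\|_\MM\le2\|\bar\mu\|_\MM.
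\]
The function $v_k:=e^{t/2}\chi w_k$ satisfies
\[
\Box v_k=e^{t/2}\chi Lw_k+r_k,\qquad r_k:=e^{t/2}[L,\chi]w_k+\tfrac14v_k.
\]
The commutator is a first-order operator whose coefficients are supported away from $S$. Also, $v_k\rightharpoonup0$ in $L^2$ with supports in a fixed compact set. Hence $r_k\to0$ in $H^{-1}(\R^{1+n})$. Since $\|v_k\|_2\ge\|w_k\|_2-o(1)$, Lemma~\ref{lem:low} gives
\[
\bigl(\sg\,\|\bar\mu\|_\MM\bigr)^{1/2}\le C\|\bar\mu\|_\MM,
\]
with $C$ independent of $\kappa$. But $\|\bar\mu\|_\MM=\kappa\|a\|_{L^1(\Omega)}$, so this is false for small $\kappa>0$. Fixing such a $\kappa$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper has shown that, in high dimension, the control bounds in \cite{ED} are essential for existence and change the nature of the problem. Over very weak pairs, the problem without bounds has the value of a convex problem with measure-valued sources for all data exactly when $n\ge4$. In those dimensions a minimizer may fail to exist. For $n\ge5$ and under \eqref{H}, bounded controls approach the same value, and a stationary control is globally optimal exactly when $\|\bar\phi\|_\infty\le\sg$.

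Two questions remain open. The first is whether \eqref{H} implies $\Vb=\Vr$ for $n=4$. The construction in Lemma~\ref{lem:aligned} does not apply there, because the control cost of a tube no longer tends to zero with its radius. The second is the optimal exponent in Theorem~\ref{thm:example}(b) for $n\ge5$.

\end{document}
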